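# The Price of Limited Memory in Inexact Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited memory bundle methods build their trial points from a few stored vectors. We determine what this restriction costs when subgradients are inexact. For $L$-Lipschitz weakly convex functions, we prove that every deterministic method working with $m$ vectors needs $\Omega(L^2/\varepsilon^2)$ evaluations to find a Goldstein $(\delta,\varepsilon)$-stationary point, already in dimension $O(m\log^2(L/\varepsilon))$. Function values are exact, and the subgradient errors may be far smaller than $\varepsilon$. On the same class, a method with full memory needs only $m\cdot\operatorname{polylog}(L/\varepsilon)$ evaluations. For an initial gap $\Delta$ with $1\lesssim\Delta/(\delta\varepsilon)\le\min\{n,L^2/\varepsilon^2\}$, where $n$ is the dimension, the lower bound becomes $\Omega(\Delta L^2/(\delta\varepsilon^3))$. Two vectors attain this bound up to logarithms. Thus, in this range, no aggregation rule or variable metric update gains more than a logarithmic factor in the worst case until nearly $n$ vectors are stored.

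**AMS classification:** 90C26, 90C06, 90C60, 49J52, 65K05

## 1. Introduction

Nonsmooth nonconvex problems from data analysis, imaging and engineering often have so many variables that a solver can keep only a few vectors. Bundle methods meet this constraint by compressing old subgradients into an aggregate [1] and by replacing the variable metric matrix with a short list of correction pairs [2]. In many applications the subgradients are also inexact. Building on [2, 3], Lampainen, Joki, Karmitsa and Mäkelä [4] combined these features in `InexactLMBM`. Their analysis is asymptotic. It leaves open whether this method, or any other of its kind, can retain the efficiency of a full bundle.

The known complexity bounds show what is at stake. Consider an $L$-Lipschitz weakly convex function on $\mathbb R^n$ with initial gap $\Delta$. Up to logarithms, a $(\delta,\varepsilon)$-stationary point in the sense of Goldstein [5] can be found with $\Delta L^2/(\delta\varepsilon^3)$ evaluations by aggregation [6–9], and with $n\Delta/(\delta\varepsilon)$ evaluations by cutting planes [7]. For Lipschitz functions, the first rate is optimal when the dimension is unrestricted [10]. That result says nothing about $n\ll L^2/\varepsilon^2$, where one hopes that a variable metric will help. Some regularity is needed for this question to be meaningful, since on general Lipschitz functions all deterministic methods need exponentially many evaluations [11, 12].

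The role of memory was raised by Woodworth and Srebro [13] for algorithms that store a limited number of bits. For convex minimization, the lower bounds in [14, 15] are polynomial in $n$. Exponential gaps hold for feasibility problems [16, 17], where the oracle returns separating hyperplanes that need not be subgradients of one function. There are also negative results for particular limited memory schemes [18, 19].

Here we prove an exponential gap, with the optimal exponent of $\varepsilon$, for an oracle that returns values and inexact subgradients of a single function. The result covers every deterministic method whose trial points are linear combinations of $m$ stored vectors. Its main features are:

- the coefficients may depend arbitrarily on the entire history;
- function values are exact, and the subgradient errors may be smaller than any fixed power of $\varepsilon$;
- the dimension need only exceed $m$ by a factor $O(\log^2(L/\varepsilon))$; and
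- the bound is attained, up to logarithms, with $m=2$.

This model is incomparable with the bit model. It allows unlimited information but restricts where a method may step.

As in the resisting oracles of [20], we supply orthogonal directions that each carry little information. In low dimension they can be orthogonal only to what the method currently stores (compare [19]). The difficulty is that the function itself can serve as storage: a discarded subgradient can be recovered by returning to the point where it was computed. We overcome this in two steps. First, we use the errors to make departure from a point irreversible. Second, we arrange the directions in a tree of length scales, so that the points still within reach retain few of them. Hiding the true slope near the trial points goes back to deterministic lower bounds such as [8], and a different hierarchy of scales is used in [16].

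Section 2 defines the methods and the hard problem. Section 3 proves the lower bound. Section 4 compares it with what two vectors and full memory achieve, and Section 5 discusses its scope.

## 2. Limited Memory Methods and the Hard Problem

**Notations and preliminaries.** The norm $\|\cdot\|$ is Euclidean, $\partial f$ is the Clarke subdifferential, and $c,C$ denote positive absolute constants. Let $\mathcal F_n(L,\Delta,\rho)$ be the class of $L$-Lipschitz functions $f:\mathbb R^n\to\mathbb R$ such that $f(0)-\inf f\le\Delta$ and $f+\frac\rho2\|\cdot\|^2$ is convex. With exact data, the last condition bounds the convexification parameters of [3, 4].

At the $t$th trial point $y_t$, the oracle returns $f(y_t)$ and a vector $\xi_t$ with
$$\operatorname{dist}(\xi_t,\partial f(y_t))\le\bar r .$$

**Definition 1.** A point $x$ is *$(\delta,\varepsilon)$-stationary* if the set $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$ contains a vector of norm at most $\varepsilon$.

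If $\bar r\le\varepsilon$, every point within distance $\delta$ of an approximately stationary point in the sense of [4] is $(\delta,\varepsilon)$-stationary. Our lower bound therefore applies to that notion as well.

**Limited memory methods.** We take the starting point to be the origin.

**Definition 2.** An *$m$-vector method* generates linear subspaces $S_t$ and trial points $y_t$ such that
$$S_1=\{0\},\qquad y_t\in S_t,\qquad S_{t+1}\subset S_t+\operatorname{span}\{\xi_t\},\qquad \dim S_t\le m .$$
Each choice is an arbitrary deterministic function of the earlier oracle answers. The output is counted as a trial point.

`InexactLMBM` with $\hat m_c$ correction pairs is a $(2\hat m_c+3)$-vector method. Its subspace is spanned by the basic point, the subgradient at that point, the aggregate subgradient and the correction vectors. Bundle elements used only to select a stepsize do not count. The definition also covers the original LMBM, aggregated proximal bundle methods, L-BFGS, L-SR1 and nonlinear conjugate gradients, with any deterministic line search. The case $m=n$ is *full memory*.

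**Parameters.** We first construct a normalized problem with $\delta=1$. Fix integers $K\ge16$ and $1\le M\le K$, and put $T=KM$ and $\theta=K^{-1/2}$. Let $1\le m\le T$, let $h$ be an integer with $2\le h\le T$, and let $0<\tau\le\theta/20$. Define
$$N=\lceil (T+1)^{1/h}\rceil,\qquad \Gamma=(T/\tau)^7,\qquad R=T^2/\tau,\qquad w_j=\Gamma^{3(j-h)-1}\quad(0\le j\le h).$$
Then $2\le N\le T$, $w_{j+1}=\Gamma^3w_j$ and $w_h=1/\Gamma$. Suppose that
$$n\ge 7mh^2N+2M. \tag{1}$$

Split $\mathbb R^n=X\oplus U\oplus V$ orthogonally, with $\dim U=M$ and $\dim V=m+4$. By (1),
$$\dim X>m+6mh^2N+M. \tag{2}$$
Let $e_1,\dots,e_M$ be an orthonormal basis of $U$, and write $u_i=e_i^\top y$. Fix orthonormal vectors $z_0,\dots,z_{M-1}\in X$, and let $P$ be the orthogonal projector onto $V$.

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. For $w>0$, put
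$$\psi_w(s)=\int_0^s\chi(|\sigma|/w)\,d\sigma .$$
Thus $\psi_w(s)=s$ for $|s|\le w$, $|\psi_w|\le2w$, $0\le\psi_w'\le1$, and $\psi_w'(s)=0$ for $|s|\ge2w$.

**Atoms.** The first $T$ calls are divided into $M$ stages. The *stage* of $s\le T$ is $k(s)=\lceil s/K\rceil-1$. For each such $s$, the oracle will choose a unit vector $a_s\in X$, called an *atom*, with
$$a_s^\top z_{k(s)}=\theta,\qquad a_s^\top z_k=0\quad\text{for }k\ne k(s). \tag{3}$$
For $s>T$, set $k(s)=M$ and $a_s=0$. Define
$$A_s(y)=a_s^\top y+\theta\sum_{i=1}^{k(s)}\psi_3(u_i),\qquad \Phi(y)=\theta\sum_{i=1}^{M}\psi_3(u_i),\qquad \chi_s(y)=\chi\big(2\|(u_i)_{i>k(s)}\|\big).$$
Then $\|\nabla A_s\|\le\sqrt2$, $|\Phi|\le6\theta M$, and $A_s=\Phi$ for $s>T$.

**The tree.** A *node of level $j$* is a subset of $\{1,\dots,N^h\}$ of the form $\{iN^j+1,\dots,(i+1)N^j\}$. A node $I$ of level $j\ge1$ has children $I_1,\dots,I_N$, listed in increasing order, with last indices $b_1<\dots<b_N=b$. The *owner* of $s<N^h$ is the smallest node containing both $s$ and $s+1$. Thus $I$ owns $b_1,\dots,b_{N-1}$.

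For each such node the oracle will record a set of times $Y_I\subset I\cap\{1,\dots,T\}$. This set defines the cutoff
$$\kappa_I(y)=1-\prod_{s\in Y_I}\left[1-\chi\!\left(\frac{\|P(y-y_s)\|}{\Gamma w_j}\right)\right].$$
Starting from $F_{\{s\}}=A_s$, define recursively
$$
\begin{aligned}
G_N&=F_{I_N},\\
G_i&=G_{i+1}+\chi_{b_i}\,\psi_{w_j}(F_{I_i}-G_{i+1}),\qquad i=N-1,\dots,1,\\
F_I&=A_b+\kappa_I\,(G_1-A_b).
\end{aligned}\tag{4}
$$
Where the cutoffs equal one, each child hides the later children as long as its value is within $w_j$ of theirs.

At each point $y$, every function in (4) carries a probability vector of *weights* on the indices $s$:

- $A_s$ has weight one on $s$.
- $G_i$ mixes the weights of $F_{I_i}$ and $G_{i+1}$ with coefficients $\mu_i$ and $1-\mu_i$, where $\mu_i=\chi_{b_i}\psi_{w_j}'(F_{I_i}-G_{i+1})$.
- $F_I$ mixes the weights of $G_1$ and $A_b$ with coefficients $\kappa_I$ and $1-\kappa_I$.

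Let $F$ be the function of the root, with weights $\lambda_s(y)$. If $I$ owns $s$, these rules give
$$\lambda_s(y)>0\quad\Longrightarrow\quad \chi_s(y)>0\ \text{ and }\ \kappa_I(y)>0. \tag{5}$$

**Objective function.** With $\omega(y)=\frac\theta4\sqrt{1+\|y\|^2}$, put
$$f(y)=\omega(y)+\chi\!\left(\frac{\|y\|}{2R}\right)F(y),\qquad p(y)=\chi\!\left(\frac{\|y\|}{2R}\right)\sum_s\lambda_s(y)\nabla A_s(y).$$

**Active nodes.** A node $I$ is *finished* at time $t$ if $\max I<t$. A node of level $j\ge1$ is *active* at time $t$ if it contains $t$, or if it is finished and some $s\in Y_I$ satisfies
$$\operatorname{dist}(y_s,S_r)\le\Gamma^2w_j\qquad\text{for all } r=s,\dots,t. \tag{6}$$
An atom is active when its owner is. Each node is active during an interval of times beginning at $\min I$.

**Algorithm.** The oracle makes its choices as follows.

> **Algorithm 1: Resisting oracle**
>
> **Data:** An $m$-vector method and the parameters above.
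>
> **Step 0** (*Initialization*). Set $t=1$ and $Y_I=\emptyset$ for all $I$.
>
> **Step 1** (*Trial point*). Obtain $S_t$ and $y_t$ from the method, and determine the active nodes.
>
> **Step 2** (*New atoms*). Take in turn each $s\le T$ whose owner begins at $t$. Choose a unit vector $a_s\in X$ that satisfies (3) and is orthogonal to $S_t$ and to all active atoms already chosen.
>
> **Step 3** (*Recording*). If $\|y_t\|\le4R$, consider each node $I\ni t$ of level $j\ge1$, and let $r=\min I-1$. Add $t$ to $Y_I$ if $r=0$ or $\operatorname{dist}(y_t,S_r)\ge w_{j+1}/4$.
>
> **Step 4** (*Error*). Choose a unit vector $v_t\in V$ by the rule in Lemma 2.
>
> **Step 5** (*Answer*). Treating the unchosen atoms as zero, return $f(y_t)$ and
> $$\xi_t=\nabla\omega(y_t)+p(y_t)+\tau v_t .$$
> If $t<T$, increase $t$ by one and go to Step 1.

**Remark 1.** Two atoms that are active at the same time are orthogonal, because the earlier one was active when the later one was chosen. Moreover, $\nabla\omega(y_t)$ is a multiple of $y_t$, so
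$$S_{t+1}\subset S_t+\operatorname{span}\{p(y_t)+\tau v_t\},\qquad Pp(y_t)=0,\qquad\|p(y_t)\|\le\sqrt2. \tag{7}$$

## 3. Complexity Analysis

We show that Algorithm 1 can be carried out, that its answers are valid for the final function $f$, and that no trial point is stationary. The first lemma holds for arbitrary atoms of norm at most one and arbitrary sets $Y_I$.

**Lemma 1.** *Let $I$ be a node of level $j$ with last index $b$. Then*

(a) $|F_I-A_b|\le2Nw_j$;

(b) *$|A_s(y)-A_b(y)|\le4Nw_j$ whenever $s$ has positive weight in $F_I$ at $y$.*

*Moreover, $f$ is smooth, has bounded level sets, and satisfies*
$$\|\nabla f-\nabla\omega-p\|\le\tau,\qquad\|\nabla f\|\le2,\qquad\|\nabla^2f\|\le C\Gamma^{3h},\qquad f(0)-\inf f\le14\theta M. \tag{8}$$

*Proof.* Both (a) and (b) are trivial for $j=0$. By induction and (4),
$$|G_i-A_b|\le2Nw_{j-1}+2(N-1)w_j\le2Nw_j,$$
which gives (a). For $s\in I_N$, part (b) follows directly by induction. If $s\in I_i$ with $i<N$ has positive weight, then $\mu_i>0$, so $|F_{I_i}-G_{i+1}|\le2w_j$. Passing from $A_s$ through $A_{b_i}$, $F_{I_i}$ and $G_{i+1}$ to $A_b$, we obtain
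$$|A_s-A_b|\le4Nw_{j-1}+2Nw_{j-1}+2w_j+2Nw_j\le4Nw_j .$$

Differentiating (4) gives
$$
\begin{aligned}
\nabla G_i&=\mu_i\nabla F_{I_i}+(1-\mu_i)\nabla G_{i+1}+\psi_{w_j}(F_{I_i}-G_{i+1})\nabla\chi_{b_i},\\
\nabla F_I&=\kappa_I\nabla G_1+(1-\kappa_I)\nabla A_b+(G_1-A_b)\nabla\kappa_I .
\end{aligned}
$$
Since $\|\nabla\chi_s\|\le4$ and $\|\nabla\kappa_I\|\le2T/(\Gamma w_j)$, the last terms have norms at most $8/\Gamma$ and $4NT/\Gamma$, respectively. The other terms form the convex combinations that define the weights. Each level therefore adds at most $5T^2/\Gamma$ to the difference between a gradient and the weighted sum of the $\nabla A_s$. Hence
$$\Big\|\nabla F-\sum_s\lambda_s\nabla A_s\Big\|\le5T^3/\Gamma\le\tau/2,$$
and all the functions $G_i$ and $F_I$ have gradients of norm at most $2$.

Differentiate once more and use $\|\psi_{w_j}''\|_\infty\le2/w_j$, $\|\nabla^2\chi_s\|\le C$ and $\|\nabla^2\kappa_I\|\le CT^2/(\Gamma w_j)^2$. Each Hessian is the same convex combination of earlier Hessians, plus terms of norm at most $C/w_j$. Thus $\|\nabla^2F\|\le ChN/w_1\le C\Gamma^{3h}$.

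Finally, $A_{N^h}=\Phi$, so (a) gives $|F|\le7\theta M$. The gradient of $\chi(\|y\|/(2R))$ has norm at most $1/R$, and $7\theta M/R\le\tau/2$. These bounds imply (8). The level sets are bounded because $\omega$ is coercive and $F$ is bounded. ∎

The next lemma is where inexactness is used. It says that a method can come back close to an old trial point only if it has kept that point close to its subspace throughout.

**Lemma 2.** *The vectors $v_t$ can be chosen, using only the information available at time $t$, so that*
$$\operatorname{dist}(y_s,S_r)\le\frac\Gamma2\,\|P(y_t-y_s)\|\qquad\text{whenever } s\le r\le t\le T. \tag{9}$$

*Proof.* Put $Q_t=PS_t$ and $D_{sr}=\operatorname{dist}(Py_s,Q_r)$. Starting from $W_0=0$, we construct linear maps $W_t:V\to\mathbb R^3$ that vanish on $Q_t$ and satisfy
$$\Psi_t:=\frac{\|W_t\|_F^2}{3(m+4)}+\sum_{\substack{s<r\le t\\ D_{sr}>0}}\frac{D_{sr}}{\|W_tPy_s\|}\le t^2, \tag{10}$$
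where $\|\cdot\|_F$ is the Frobenius norm. We then take $v_t$ to be a unit vector in $\ker W_t$ orthogonal to $Q_t$. Such a vector exists because $\dim V=m+4$.

By (7) and the choice of $v_{t-1}$, the map $W_{t-1}$ vanishes on $Q_t$. Consider $W_t=W_{t-1}+Z\Pi$, where $\Pi$ projects $V$ onto the orthogonal complement of $Q_t$ and $Z$ is a $3\times(m+4)$ standard Gaussian matrix. Then $W_t$ vanishes on $Q_t$, and $W_tPy_s$ is distributed as $W_{t-1}Py_s+D_{st}\gamma$ with $\gamma$ standard Gaussian in $\mathbb R^3$.

By Newton's shell theorem, the mean of $\|x+\zeta\|^{-1}$ over a sphere $\|\zeta\|=a$ in $\mathbb R^3$ is $1/\max\{\|x\|,a\}$. Since $\mathbb E\|\gamma\|^{-1}=\sqrt{2/\pi}<1$,
$$\mathbb E\,\|x+D\gamma\|^{-1}\le\min\{\|x\|^{-1},D^{-1}\}.$$
Consequently, the terms of (10) with $r<t$ do not increase in expectation, and each term with $r=t$ has expectation at most one. The first term increases by at most one in expectation. Hence $\mathbb E\Psi_t\le(t-1)^2+t\le t^2$, and we fix a realization of $Z$ satisfying (10).

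Now let $s\le r\le t$ and $d=\|P(y_t-y_s)\|$. By (10), $\|W_t\|\le T\sqrt{3(m+4)}\le T^2$. Since $W_tPy_t=0$,
$$D_{sr}\le T^2\|W_tP(y_s-y_t)\|\le T^4d. \tag{11}$$

To pass from $V$ to $\mathbb R^n$, we claim that
$$\|x-Px\|\le\frac{\sqrt{2i}}{\tau}\|Px\|\qquad\text{for }x\in S_i+\operatorname{span}\{\xi_i\}. \tag{12}$$
Write $x=x'+\alpha(p(y_i)+\tau v_i)$ with $x'\in S_i$. Then $\|Px\|^2=\|Px'\|^2+\alpha^2\tau^2$. By induction on $i$, starting from $S_1=\{0\}$,
$$\|x-Px\|\le\frac{\sqrt{2(i-1)}}{\tau}\|Px'\|+\sqrt2\,|\alpha| .$$
The Cauchy–Schwarz inequality gives (12). In particular, $\|x\|\le2\sqrt T\,\|Px\|/\tau$.

By (11), choose $x_i\in S_i$ with $\|P(x_i-y_s)\|\le T^4d$ for $s\le i\le r$, taking $x_s=y_s$. Since $x_{i+1}-x_i\in S_i+\operatorname{span}\{\xi_i\}$, we have $\|x_{i+1}-x_i\|\le4T^{9/2}d/\tau$. Summing gives $\|x_r-y_s\|\le4T^{11/2}d/\tau\le\Gamma d/2$. ∎

**Lemma 3.** *At any time $t\le T$, at most $6mh^2N$ atoms are active.*

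*Proof.* The root is never finished. Fix a level $1\le j<h$ and put $d=\Gamma^2w_j$, so that $w_{j+1}=\Gamma d$ and $d\ge\Gamma^{4-3h}$. Let $J_1,\dots,J_q$ be the finished active nodes of this level, in increasing order. Let $x_l$ be a trial point witnessing (6) for $J_l$, and let $\bar x_l$ be its projection onto $S_t$. Then $\|x_l-\bar x_l\|\le d$ and $\|\bar x_l\|\le4R$.

Fix $l\ge2$ and put $r=\min J_l-1$. Step 3 gives $\operatorname{dist}(x_l,S_r)\ge\Gamma d/4$, whereas (6) gives $\operatorname{dist}(x_i,S_r)\le d$ for $i<l$. Let $g$ be the normalized component of $x_l$ orthogonal to $S_r$. Then
$$g^\top\bar x_l\ge\Gamma d/5,\qquad|g^\top\bar x_i|\le2d\quad(i<l).$$

Consider the operators $H_l=d^2\,\mathrm{Id}+\sum_{i\le l}\bar x_i\bar x_i^\top$ on $S_t$, and let $\bar g$ be the projection of $g$ onto $S_t$. By the determinant lemma and the Cauchy–Schwarz inequality,
$$\frac{\det H_l}{\det H_{l-1}}=1+\bar x_l^\top H_{l-1}^{-1}\bar x_l\ge\frac{(\bar g^\top\bar x_l)^2}{\bar g^\top H_{l-1}\bar g}\ge\frac{\Gamma^2d^2/25}{4Td^2}\ge\Gamma .$$
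Since $\dim S_t\le m$,
$$\Gamma^{q-1}\le\frac{\det H_q}{\det H_0}\le\left(1+\frac{16TR^2}{d^2}\right)^m\le\Gamma^{(6h-7)m}.$$
Including the node that contains $t$, each level thus has at most $2+(6h-7)m\le6hm$ active nodes. There are $h$ levels, and each node owns fewer than $N$ atoms. ∎

We shall maintain the following property at each time $r$:
$$u_i=0\text{ on }S_r\text{ for } i>k(r),\qquad a_s\perp S_r\text{ for every active atom with } s\ge r. \tag{13}$$
It implies that $A_s=\Phi$ and $\chi_s=1$ on $S_r$ for each such $s$. The same equalities are trivial for $s>T$.

**Lemma 4.** *Suppose that Algorithm 1 has reached Step 5 at time $t$ and that (13) holds for all $r\le t$. Then $f(y_t)$ and $p(y_t)$ do not depend on the atoms chosen or the times recorded later. Furthermore, $p(y_t)$ is a linear combination of gradients $\nabla A_s(y_t)$ with $s\le t$ and $a_s$ active at time $t$.*

*Proof.* If $\|y_t\|>4R$, then $f(y_t)=\omega(y_t)$ and $p(y_t)=0$. So assume $\|y_t\|\le4R$.

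All functions below are evaluated at $y_t$. Write $G\equiv G'$ if two functions have the same value and weights. Call a function *settled* if its value and weights are independent of later choices and its weights are supported on $\{1,\dots,t\}$. The function $A_t$ and the functions of finished nodes are settled.

Let $\{t\}=I^0\subset I^1\subset\dots\subset I^h$ be the nodes containing $t$. Consider $I=I^j$ with $j\ge1$, and let $I_i=I^{j-1}$. For $l\ge i$, either $b_l>T$ or the owner of $b_l$ contains $I$ and is active. By (13) and Lemma 1(a),
$$|F_{I_l}-\Phi|\le2Nw_{j-1},\qquad\chi_{b_l}=1\qquad(l\ge i).$$
Since $4Nw_{j-1}<w_j$, downward induction in (4) gives $G_l\equiv F_{I_l}$ for $l\ge i$. In particular, whatever the later choices,
$$G_i\equiv F_{I^{j-1}},\qquad|G_i-\Phi|\le2Nw_{j-1}. \tag{14}$$

The children before $I_i$ are finished. Hence $G_1$ is settled as soon as some $G_l$ with $l\le i$ is settled. Also, $t\in Y_I$ implies $\kappa_I=1$ and $F_I\equiv G_1$. Therefore
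$$F_{I^{j-1}}\text{ settled and } t\in Y_{I^j}\quad\Longrightarrow\quad F_{I^j}\text{ settled}. \tag{15}$$
If $t\in Y_{I^j}$ for every $j\ge1$, it follows that $F$ is settled.

Otherwise, let $j$ be the largest level with $t\notin Y_{I^j}$, and put $r=\min I^j-1$. By Step 3, $r\ge1$ and $\operatorname{dist}(y_t,S_r)<w_{j+1}/4$. The owner of $r$ is a node $I=I^{j'}$ with $j'>j$. If $I_i$ is its child containing $t$, then $r=b_{i-1}$.

By (13) at time $r$, the $\sqrt2$-Lipschitz function $A_r-\Phi$ vanishes on $S_r$, as do the coordinates $u_l$ with $l>k(r)$. Hence $\chi_r(y_t)=1$. Lemma 1(a) and (14), applied at level $j'$, give
$$|F_{I_{i-1}}-G_i|\le\frac{\sqrt2}{4}w_{j+1}+4Nw_{j'-1}<w_{j'} .$$
Thus $G_{i-1}\equiv F_{I_{i-1}}$ is settled. By the maximality of $j$, the time $t$ is recorded at level $j'$ and at all higher levels. So $F_{I^{j'}}$ is settled, and by (15) so is $F$.

It remains to check activity. Let $\lambda_s(y_t)>0$, and let $J$, of level $l$, own $s$. Since $s\le t$, the node $J$ contains $t$ or is finished. In the latter case, (5) gives $s'\in Y_J$ with $\|P(y_t-y_{s'})\|<2\Gamma w_l$. Then (9) shows that $s'$ satisfies (6). In both cases $J$ is active. ∎

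**Lemma 5.** *Step 2 can always be carried out, and (13) holds at every time. For the final function $f$, all returned values are exact and $\|\xi_t-\nabla f(y_t)\|\le2\tau$.*

*Proof.* We use induction on $t$. At any moment, let $E\subset X$ be spanned by the projection of $S_t$ onto $X$ and the active atoms already chosen. Let $n_k\le K$ count all atoms of stage $k$ chosen so far, active or not. Writing $z(\alpha)=\sum_k\alpha_kz_k$, we maintain
$$\|P_Ez(\alpha)\|^2\le\theta^2\sum_k n_k\alpha_k^2\qquad\text{for all }\alpha\in\mathbb R^M, \tag{16}$$
where $P_E$ is the orthogonal projector onto $E$.

Initially $E=\{0\}$. By (7) and Lemma 4, $E$ can only shrink between the end of Step 2 at one time and its beginning at the next. This preserves (16). Adding a unit atom $a_s\perp E$ of stage $k$ increases both sides of (16) by $\theta^2\alpha_k^2$, by (3).

Suppose that an atom of stage $k$ is required. Then $n_k\le K-1$, and (16) gives
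$$\|z(\alpha)-P_Ez(\alpha)\|^2\ge\sum_l(1-\theta^2n_l)\alpha_l^2\ge\theta^2\alpha_k^2 .$$
The linear functional $z(\alpha)-P_Ez(\alpha)\mapsto\theta\alpha_k$ is therefore well defined and has norm at most one. Its representing vector $a'$ is orthogonal to $E$, satisfies (3), and lies in $E+\operatorname{span}\{z_0,\dots,z_{M-1}\}$. By Lemma 3 and (2), this is a proper subspace of $X$. Adding to $a'$ a suitable vector of $X$ orthogonal to that subspace gives the required unit atom.

Property (13) is trivial at time $1$. Let $t>1$. By Lemma 4, $p(y_{t-1})$ lies in the span of $e_1,\dots,e_{k(t-1)}$ and of atoms with index at most $t-1$ that were active at time $t-1$. Together with (7), this proves the first part of (13).

For the second part, let $a_s$ with $s\ge t$ be active at time $t$. If it is new, it is orthogonal to $S_t$ by Step 2. Otherwise it was active at time $t-1$. It is then orthogonal to $S_{t-1}$ by induction, to $p(y_{t-1})$ by Remark 1, and to $v_{t-1}\in V$. Hence $a_s\perp S_t$.

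The last assertion follows from Lemma 4 and (8). ∎

**Lemma 6.** *Every vector in $\partial_1f(y_t)$, $t\le T$, has norm at least $\theta/10$.*

*Proof.* It suffices to find a unit vector $v$ with $\nabla f(y)^\top v\ge\theta/10$ whenever $\|y-y_t\|\le1$.

Suppose first that $\|y_t\|\le R$. Let $k$ be the largest index with $|u_k(y_t)|>2$, or $k=0$ if there is none. By (13), $k\le M-1$. Put $v=(z_k+e_{k+1})/\sqrt2$. For $\|y-y_t\|\le1$ there are three kinds of indices $s$.

- If $k(s)<k$, then $|u_k(y)|>1$ gives $\chi_s(y)=0$, so $\lambda_s(y)=0$ by (5).
- If $k(s)=k$, then $\nabla A_s^\top z_k=\theta$ and $\nabla A_s^\top e_{k+1}=0$.
- If $k(s)>k$, then $\nabla A_s^\top z_k=0$, and $\nabla A_s^\top e_{k+1}=\theta$ because $|u_{k+1}(y)|\le3$.

Since $\|y\|\le2R$, we get $p(y)^\top v=\theta/\sqrt2$. By (8),
$$\nabla f(y)^\top v\ge\theta/\sqrt2-\theta/4-\tau\ge\theta/10 .$$

Now suppose that $\|y_t\|>R$, and put $v=y_t/\|y_t\|$. If $\lambda_s(y)>0$, Lemma 1(b) gives $|A_s(y)-\Phi(y)|\le1$, whence $|a_s^\top y|\le12\theta M+1$. Using $|u\psi_3'(u)|\le6$ and $\|y-y_t\|\le1$, we obtain
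$$|\nabla A_s(y)^\top y_t|\le18\theta M+3\le T^2 .$$
Thus $|p(y)^\top v|\le T^2/R=\tau$, and
$$\nabla f(y)^\top v\ge\frac\theta4\cdot\frac{\|y_t\|-1}{\|y_t\|+2}-2\tau\ge\frac\theta5-\frac\theta{10}=\frac{\theta}{10}. \qquad ∎$$

We now return to the original units.

**Assumption 1.** The parameters satisfy $\delta>0$, $0<\bar r\le\varepsilon\le L/100$ and $\Delta\ge154\,\delta\varepsilon$.

**Theorem 1.** *Under Assumption 1, let $h$ be an integer with $2\le h\le\log_2(L/\varepsilon)$, and let*
$$n\ge28\,m\,h^2(L/\varepsilon)^{4/h},\qquad\rho=\frac L\delta\left(\frac L{\bar r}\right)^{Ch}.$$
*For every $m$-vector method there are a function in $\mathcal F_n(L,\Delta,\rho)$ and a sequence of subgradient errors of norm at most $\bar r$ such that none of the first*
$$c\,\frac{L^2}{\varepsilon^2}\,\min\left\{\frac{\Delta}{\delta\varepsilon},\ \frac{L^2}{\varepsilon^2},\ n\right\}$$
*trial points is $(\delta,\varepsilon)$-stationary. The function values are exact, the level sets are bounded, and the gradient is $\rho$-Lipschitz.*

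*Proof.* Take
$$K=\left\lfloor\left(\frac{L}{21\varepsilon}\right)^2\right\rfloor,\qquad M=\left\lfloor\min\left\{\frac{\Delta}{154\,\delta\varepsilon},\ K,\ \frac n4\right\}\right\rfloor,\qquad\tau=\frac{\bar r}L .$$
Then $K\ge22$, $M\ge1$, $21\varepsilon/L\le\theta\le22\varepsilon/L$, $\tau\le\theta/20$ and $h\le T$. Since $\dim S_t<t$, we may replace $m$ by $\min\{m,T\}$. From $T+1\le(L/\varepsilon)^4$ we get $N\le2(L/\varepsilon)^{4/h}$, so (1) holds.

Run Algorithm 1 against the correspondingly rescaled method, and set $\tilde f(x)=\frac{L\delta}2f(x/\delta)$. By Lemma 5, the rescaled answers are exact values of $\tilde f$ and gradients with errors at most $L\tau=\bar r$. As the method is deterministic, this function and these errors reproduce the run.

By Lemma 1, $\tilde f$ is $L$-Lipschitz and has bounded level sets, and its initial gap is at most $7L\delta\theta M\le\Delta$. Since $\Gamma\le(L/\bar r)^{35}$, its Hessian has norm at most $\rho$ for a suitable $C$. By Lemma 6, every vector in $\partial_\delta\tilde f$ at each of the first $T=KM$ trial points has norm at least $L\theta/20>\varepsilon$. ∎

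**Remark 2.** For fixed $h$, the modulus $\rho$ is polynomial in $L/\bar r$. For $h=\lfloor\log_2(L/\varepsilon)\rfloor$, it is quasi-polynomial, and dimension $O(m\log^2(L/\varepsilon))$ suffices.

**Remark 3.** If the oracle is exact after call $T$, the convexification parameters of `InexactLMBM` remain bounded. The hard problem then satisfies all four assumptions of [4].

## 4. Comparison with Full Memory

The following upper bounds are inexact deterministic versions of known methods: aggregation with bisection [6–9] and the cutting-plane method of [7]. We include a proof so that the comparison takes place in exactly the same model.

**Theorem 2.** *Suppose that Assumption 1 holds and $\bar r\le\varepsilon/8$. Put $\Lambda=\log(2+\rho\delta/\varepsilon)$. For every $f\in\mathcal F_n(L,\Delta,\rho)$, a $(\delta,\varepsilon)$-stationary point is found*

(a) *by a $2$-vector method in $O\big(\frac{\Delta}{\delta\varepsilon}\cdot\frac{L^2}{\varepsilon^2}\cdot\Lambda\big)$ calls;*

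(b) *by an $n$-vector method in $O\big(\frac{\Delta}{\delta\varepsilon}\cdot n\log\frac L\varepsilon\cdot\Lambda\big)$ calls.*

*Proof.* Both methods use the same line search. Given a basic point $x$ and a unit vector $d$, put $\phi(s)=f(x-sd)$. If $\phi(\delta)\le\phi(0)-\delta\varepsilon/4$, take a serious step to $x-\delta d$. There are at most $4\Delta/(\delta\varepsilon)$ such steps.

Otherwise, take a null step. Bisect $[0,\delta]$, always retaining an interval $[a,b]$ with $\phi(b)-\phi(a)>-(b-a)\varepsilon/4$, until $\rho(b-a)\le\varepsilon/4$. For $g\in\partial f(x-bd)$, weak convexity gives
$$\phi(a)\ge\phi(b)+(b-a)\,g^\top d-\tfrac\rho2(b-a)^2,$$
so $g^\top d<3\varepsilon/8$. Thus $O(\Lambda)$ calls yield a vector $\xi$ with
$$\operatorname{dist}(\xi,\partial_\delta f(x))\le\varepsilon/8,\qquad\|\xi\|\le9L/8,\qquad\xi^\top d<\varepsilon/2. \tag{17}$$
It remains to count the null steps at one basic point.

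(a) Store $x$ and an aggregate $\tilde\xi$, initially the oracle's vector at $x$. If $\|\tilde\xi\|\le3\varepsilon/4$, then $x$ is $(\delta,\varepsilon)$-stationary. Otherwise use $d=\tilde\xi/\|\tilde\xi\|$. After a null step, replace $\tilde\xi$ by $\tilde\xi+\lambda(\xi-\tilde\xi)$ with $\lambda=\|\tilde\xi\|^2/(27L^2)$.

By (17), $\tilde\xi^\top(\xi-\tilde\xi)\le-\|\tilde\xi\|^2/3$ and $\|\xi-\tilde\xi\|\le3L$. The squared norm of the aggregate is therefore multiplied by at most $1-\|\tilde\xi\|^2/(81L^2)$. Its reciprocal increases by at least $1/(81L^2)$, so there are $O(L^2/\varepsilon^2)$ null steps.

(b) Let $\mathcal C$ be the set of vectors $g$ in the unit ball such that $\xi^\top g\ge\varepsilon/2$ for the oracle's vector at $x$ and for each vector $\xi$ produced by a null step at $x$. Suppose that $x$ is not $(\delta,\varepsilon)$-stationary. Then some unit vector $v$ has inner product greater than $\varepsilon$ with every element of $\partial_\delta f(x)$. By (17) and $\frac34\cdot\frac78-\frac98\cdot\frac18>\frac12$, the set $\mathcal C$ contains the ball of radius $\varepsilon/(8L)$ centered at $3v/4$. We may therefore stop as soon as $\mathcal C$ has smaller volume than such a ball.

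Until then, let $\bar g\neq0$ be the centroid of $\mathcal C$ and use $d=\bar g/\|\bar g\|$. By symmetry, $\bar g$ lies in the span of the vectors received. A null step gives $\xi^\top\bar g<\varepsilon/2$, so the new constraint excludes $\bar g$. Grünbaum's theorem [21] states that a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. The volume of $\mathcal C$ is thus multiplied by at most $1-1/e$, and there are $O(n\log(L/\varepsilon))$ null steps. ∎

**Corollary 1.** *Let $\ell=\log_2(L/\varepsilon)$ and $\bar r=L(\varepsilon/L)^q$ for a fixed $q\ge2$. Suppose that Assumption 1 holds and $\Delta/(\delta\varepsilon)\le\min\{n,L^2/\varepsilon^2\}$. Take $\rho$ from Theorem 1 with $h=\lfloor\ell\rfloor$. The optimal worst-case number of calls on $\mathcal F_n(L,\Delta,\rho)$ satisfies the following bounds.*

| Stored vectors | Number of calls |
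|---|---|
| $2\le m\le n/(728\,\ell^2)$ | $\Omega\!\left(\dfrac{\Delta L^2}{\delta\varepsilon^3}\right)$ and $O\!\left(\dfrac{\Delta L^2}{\delta\varepsilon^3}\,\ell^2\right)$ |
| $m=n$ | $O\!\left(\dfrac{n\Delta}{\delta\varepsilon}\,\ell^3\right)$ |

*In particular, if $\Delta=154\,\delta\varepsilon$ and $n=\lceil728\,m\ell^2\rceil$, full memory needs $O(m\ell^5)$ calls, whereas every $m$-vector method needs $\Omega(L^2/\varepsilon^2)$.*

*Proof.* Since $h\ge6$, we have $(L/\varepsilon)^{4/h}\le2^{14/3}<26$. Also $\Lambda=O(q\ell^2)$. Apply Theorems 1 and 2. ∎

## 5. Conclusions

With inexact subgradients, limited memory can be exponentially slower than full memory. In the range of Corollary 1, storing up to $n/(728\,\ell^2)$ vectors is no better in the worst case, apart from logarithms, than storing one point and one aggregate. This holds for every choice of aggregation weights, stepsizes, tilted subgradients and limited memory variable metric updates. A better guarantee for such methods must use additional structure of the objective.

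The result has three limitations. It does not cover randomized methods, or methods that leave the span of their stored vectors, for example by diagonal scaling. The hard function is nonconvex with a large modulus $\rho$, and its errors are chosen adversarially; we do not know whether the bound survives with exact subgradients or with independent random errors. Finally, our lower and upper bounds do not match when $\Delta/(\delta\varepsilon)$ is much larger than $\min\{n,L^2/\varepsilon^2\}$.
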